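\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Private and Distributionally Robust\\ Federated Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sites that train a shared classifier often need both record-level privacy and robustness to corrupted features and labels. Hernandez, Ibrahim and Gebraeel (2026) model this task by a federated Wasserstein robust objective with the Crammer--Singer loss. Consider $G$ clients with $N$ records each, $K$ classes, $P$ features, a concentrated privacy budget $\rho$ and unit norm bounds, and put $\tau=1/(N\sqrt{G\rho})$. Their convergence theorem bounds a penalized surrogate gap after $T$ rounds by $O(T^{-1/2}+\tau\sqrt{GKP})$, assuming bounded subgradients along the noisy trajectory. We give an algorithm that needs no such assumption and controls the robust objective itself. For the Euclidean transportation cost and a radius $r\le1$, its excess risk is
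\[
O\Bigl(\frac{\sqrt{\ln K}}{T}+\min\Bigl\{\tau\sqrt{KP},\ \sqrt{\tau\bigl(\sqrt{\ln K}+r\sqrt P\bigr)}\Bigr\}\Bigr).
\]
Under explicit conditions on the parameters, we prove that the privacy term is optimal up to a universal constant among all interactive protocols. The optimal rate for general Lipschitz losses can therefore be beaten by polynomial factors on this problem. In high dimension, the classes cost exactly $(\ln K)^{1/4}$, and the number of features matters only through $r\sqrt P$. The upper bound extends to every transportation norm and to heterogeneous clients.
\end{abstract}

\section{Introduction}

A manufacturer that services equipment at many customer sites would like to train one fault classifier on all of their sensor data. The customers do not want their records exposed, even to the manufacturer. The records are also unreliable, since sensors drift and faults are mislabeled. Federated learning with differential privacy (DP) addresses the first concern, and Wasserstein distributionally robust optimization (DRO) addresses the second. This paper asks how much accuracy must be lost when the two are combined, and how the loss grows with the number of sensors, the number of fault types and the degree of robustness.

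Our starting point is the work of \citet{hig}. They solve a federated Wasserstein DRO problem with the Crammer--Singer loss by a noisy linearized ADMM, and their main result (their Theorem~3) is a privacy--utility bound. That bound grows with the square root of the number $KP$ of parameters and does not improve with the number of clients. It concerns a penalized objective at the local iterates, and it assumes deterministic bounds on penalty subgradients along a trajectory that contains Gaussian noise. No lower bound is given.

Sharper results are known for related problems. For averages of Lipschitz convex losses, the optimal privacy term in our notation is $\tau\sqrt{KP}$, up to logarithms. This is due to \citet{bst} for one data holder, and to \citet{lr} and \citet{gao} for an untrusted server. The last work also needs a number of rounds that is only nearly linear in the inverse error. For unconstrained scalar linear predictors and a trusted curator, the dimension can be avoided \citep{jt,song}, and \citet{arora} identify the rate $\min\{\tau\sqrt P,\sqrt\tau\}$ up to logarithms. Their dimension-free algorithms output models of large norm. A Wasserstein objective charges for that norm, so these guarantees do not transfer.

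The closest result on robustness is that of \citet{ghazi}. They show that privately and properly learning a binary halfspace with robust margin $\gamma$, to constant error, takes $\Omega(\min\{\sqrt P/\gamma,P\})$ samples, although privacy alone and robustness alone are dimension-free. The insight that robustness brings the dimension back is theirs. \citet{park} study private multiclass SVMs in the central model, with utility bounds that grow with the dimension, and \citet{mansouri} studies private CVaR learning. \citet{cl} prove estimation lower bounds for fully interactive federated protocols, and we use their privacy model. We know of no earlier result that determines the dependence on the number of classes or on the Wasserstein radius.

\medskip
\noindent\textbf{Contributions.} Table~\ref{tab:rates} places our results among those above.
\begin{enumerate}
\item We reformulate the robust objective so that each client eliminates its dual variable exactly. The resulting gradients still have sensitivity $O(1/N_g)$, although they are no longer averages of per-record terms.
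\item We give a sketched and accelerated private algorithm and bound its excess robust risk (Theorem~\ref{thm:upper}). The bound allows any transportation norm and any client sizes, weights, radii and budgets.
\item We prove a lower bound for the Euclidean cost that matches up to a universal constant (Theorem~\ref{thm:lower}). It holds for any number of rounds and for outputs of any norm.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Privacy term of the excess risk for identical clients and unit norm bounds, with $\tau=1/(N\sqrt{G\rho})$. Earlier results are translated to concentrated privacy, and trivial bounds are omitted.}
\label{tab:rates}
\small
\begin{tabular}{llll}
\toprule
Work & Setting & Rate & Tightness\\
\midrule
\citet{hig} & multiclass DRO & $\tau\sqrt{GKP}$ & upper bound\\
\citet{gao} & general Lipschitz loss & $\tau\sqrt{KP}$ & up to logarithms\\
\citet{arora} & scalar, $G=1$, $r=0$ & $\min\{\tau\sqrt P,\sqrt\tau\}$ & up to logarithms\\
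This paper & multiclass DRO & $\min\{\tau\sqrt{KP},(\tau\sqrt{\ln K}+\tau r\sqrt P)^{1/2}\}$ & up to constants\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:form} and~\ref{sec:alg} give the reformulation and the algorithm, whose privacy and convergence are treated in Sections~\ref{sec:priv} and~\ref{sec:conv}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:concl} lists what remains open. The longer proofs are collected in Appendix~\ref{app}.

\section{Problem Setup and Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}
Client $g\in[G]$ holds a sequence $D_g$ of $N_g$ records $(x,y)\in\R^P\times[K]$, where $K\ge2$ and $\|x\|_2\le L$. We write $D=(D_1,\dots,D_G)$ and assume nothing else about the data. The clients have public weights $\alpha_g\ge0$ that sum to one. A model is a matrix $M\in\R^{K\times P}$ with rows $M_1,\dots,M_K$, and its Crammer--Singer loss is
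\[
\ell(M;x,y)=\max_{k\in[K]}\bigl\{\ind{k\ne y}+\ip{M_k-M_y}{x}\bigr\}.
\]

\subsection{Distributionally Robust Learning}
Fix a norm $\|\cdot\|$ on $\R^P$ with dual $\|\cdot\|_*$, and a number $\kappa>0$. Client $g$ uses the type-1 Wasserstein ball of radius $r_g>0$ around its empirical distribution, for the cost $\|x-x'\|+\kappa\ind{y\ne y'}$ on $\R^P\times[K]$. Put
\[
\phi(M)=\max_{j,k}\|M_j-M_k\|_*,\qquad
\psi_0(M,s;x,y)=\max_{j\in[K]}\bigl\{\ell(M;x,j)-s\ind{j\ne y}\bigr\}.
\]
By duality (see the proof of Proposition~1 in \citealp{hig}), the weighted worst-case risk is
\begin{equation}\label{eq:F}
F(M)=\sum_{g=1}^G\alpha_g\min_{\lambda_g\ge\phi(M)}\Bigl\{\lambda_gr_g+\frac1{N_g}\sum_{(x,y)\in D_g}\psi_0(M,\kappa\lambda_g;x,y)\Bigr\}.
\end{equation}
We work only with this formula. Given $c_M>0$, the \emph{excess robust risk} is
\[
\mathcal E(M)=\Bigl(F(M)-\min_{\|M'\|_F\le c_M}F(M')\Bigr)_+ .
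\]
The model $M$ need not lie in the ball. If $F$ has a global minimizer of norm at most $c_M$, as \citet{hig} assume, then $\mathcal E(M)=F(M)-\min F$. On the ball we have $F\ge\max\{0,1-\sqrt2Lc_M\}$, and $F(0)=1$. Hence
\begin{equation}\label{eq:zero}
\mathcal E(0)\le\min\{1,\sqrt2Lc_M\}.
\end{equation}

\subsection{Differential Privacy}
A \emph{protocol} is a finite, adaptive exchange of public messages. Each message has a density, with respect to a fixed $\sigma$-finite measure, that depends on the earlier messages and on the data of its sender. The clients use independent private coins, and the coins of the server are public. The transcript $\Pi$ therefore has a law $\mathsf P_D$ with a density of the form
\begin{equation}\label{eq:product}
f_0(\pi)\prod_{g=1}^Gf_g(\pi;D_g).
\end{equation}
The output $\widehat M$ is a function of $\Pi$. Let $\mathrm D_a$ denote the R\'enyi divergence of order $a$.

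\begin{definition}[Sample-level zCDP; \citealp{bs,cl}]
A protocol is $(\rho_g)_g$-zCDP if $\mathrm D_a(\mathsf P_D\|\mathsf P_{D'})\le a\rho_g$ for all $a>1$, all $g$, and all $D,D'$ that differ in one record of client $g$.
\end{definition}

We use four facts from \citet{bs}. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. Changing $j$ records of one client multiplies the divergence bound by $j^2$. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.

This is the guarantee that the moments accountant provides in \citet{hig}. In terms of their per-round parameters, the proof of their Theorem~2 establishes zCDP with
\begin{equation}\label{eq:theirrho}
\rho=\frac{T(\epsilon_M^2+\epsilon_\lambda^2)}{4\ln(1.25/\delta)}
\end{equation}
and then applies the same conversion.

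Our bounds involve a noise level $\tau$ and a width $w$. With $\bar r=\sum_g\alpha_gr_g$ and $Z$ a standard Gaussian $K\times P$ matrix, they are
\begin{equation}\label{eq:tauw}
\tau=\Bigl(\sum_{g=1}^G\frac{\alpha_g^2}{\rho_gN_g^2}\Bigr)^{1/2},\qquad
w=\sqrt{\ln K}+\frac{\bar r}{L}\,\E\phi(Z).
\end{equation}
For the Euclidean norm, Gaussian concentration gives $\E\phi(Z)\le\sqrt2(\sqrt P+2\sqrt{\ln K})$.

\section{Smoothed and Sketched Robust Formulation}\label{sec:form}

Objective \eqref{eq:F} has one dual variable per client. If each of them is learned with noise, the errors do not average out across clients. We instead split $\kappa\lambda_g$ into a shared part $s$ and a local part $\theta$, and each client minimizes over $\theta$ exactly. We also smooth the maximum in the manner of \citet{nesterov}. For $\mu>0$, define
\begin{align*}
\psi_\mu(M,s;x,y)&=\mu\ln\sum_{j,k\in[K]}\exp\frac{\ind{k\ne j}+\ip{M_k-M_j}{x}-s\ind{j\ne y}}{\mu},\\
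H_g(M,s)&=\min_{\theta\ge0}\Bigl\{\frac{r_g\theta}{\kappa}+\frac1{N_g}\sum_{(x,y)\in D_g}\psi_\mu(M,s+\theta;x,y)\Bigr\},\\
\Phi(M,s)&=\bar r\max\{\phi(M),s/\kappa\}+\sum_g\alpha_gH_g(M,s).
\end{align*}
The first term of $\Phi$ does not involve the data, so the server can handle it without a penalty and without spending privacy.

\begin{proposition}[One shared scalar suffices]\label{prop:reform}
For all $M$ and $s$, $F(M)\le\Phi(M,s)$. If $\|M\|_F\le c_M$ and $s=\min\{\kappa\phi(M),3Lc_M\}$, then $\Phi(M,s)\le F(M)+2\mu\ln K$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:reform}.\end{proof}

Next we reduce the dimension. Random projections were used for private linear prediction by \citet{nuz}, \citet{arora} and \citet{bms}. We project the whole parameter matrix, so that classes and features are compressed together. Let $A:\R^d\to\R^{K\times P}$ be one of two linear maps. The \emph{identity sketch} has $d=KP$ and reshapes a vector into a matrix. The \emph{Gaussian sketch} is $Au=\sum_{i=1}^du_iA_i$, where the matrices $A_i$ have independent $\mathcal N(0,1/d)$ entries.

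Let $A^*$ be the adjoint and $e_1,\dots,e_K$ the standard basis of $\R^K$. Each feature vector is clipped to
\[
\bar x=\frac{x}{\max\{1,\Gamma(x)/L\}},\qquad\text{where }\Gamma(x)=\max_k\|A^*(e_kx^\top)\|_2 .
\]
Let $\bar H_g$ be $H_g$ computed from the clipped records. For $z=(u,v)\in\R^d\times\R$, set
\[
h_g(z)=\bar H_g(Au,3Lv),\qquad \Omega(z)=\bar r\max\{\phi(Au),3Lv/\kappa\},\qquad \Psi=\Omega+\sum_g\alpha_gh_g .
\]
We minimize $\Psi$ over $\mathcal Z=\{\|u\|_2\le c_M\}\times[0,c_M]$.

\begin{proposition}[Sketching error]\label{prop:sketch}
For each $D$ there is a function $\Delta\ge0$ of $A$ such that, for all $z=(u,v)\in\mathcal Z$,
\[
\mathcal E(Au)\le\Psi(z)-\min_{\mathcal Z}\Psi+2\mu\ln K+\Delta .
\]
For the identity sketch $\Delta=0$. For the Gaussian sketch $\E\Delta\le16Lc_Mw/\sqrt d$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sketch}.\end{proof}

\section{Sketched DP Federated DRO Algorithm}\label{sec:alg}

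Algorithm~\ref{alg} applies an accelerated stochastic proximal method to $\Psi$. The method is of the type introduced by \citet{lan} and used for private federated learning by \citet{lr} and \citet{gao}. Write $B_t=t(t+1)/2$. The parameters are
\begin{equation}\label{eq:params}
\mu=\frac{4Lc_M}{T\sqrt{\ln K}},\quad \beta=\frac{16L^2}{\mu},\quad \gamma_0=\frac{8T^2L\tau\sqrt d}{c_M},\quad\gamma=2\beta+\gamma_0,\quad \sigma_g^2=\frac{128TL^2}{\rho_gN_g^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Sketched DP-Fed DRO}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Sketch:} if $KP\le w/\tau$, use the identity sketch; otherwise publish a Gaussian sketch with $d=\lceil w/\tau\rceil$
\State \textbf{Initialize:} $z^0=\bar z^0=0$
\For{$t=1,\dots,T$}
\State \textbf{Server:} broadcast $\tilde z^t=(B_{t-1}\bar z^{t-1}+tz^{t-1})/B_t$
\State \textbf{Client $g$:} send $Y_g^t=\nabla h_g(\tilde z^t)+\zeta_g^t$, with fresh noise $\zeta_g^t\sim\mathcal N(0,\sigma_g^2I_{d+1})$
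\State \textbf{Server:} $z^t=\arg\min_{z\in\mathcal Z}\bigl\{t\ip{\sum_g\alpha_gY_g^t}{z}+t\Omega(z)+\frac\gamma2\|z-z^{t-1}\|_2^2\bigr\}$
\State \textbf{Server:} $\bar z^t=(B_{t-1}\bar z^{t-1}+tz^t)/B_t$
\EndFor
\State \textbf{Output:} $\widehat M=A\bar u$, where $(\bar u,\bar v)=\bar z^T$
\end{algorithmic}
\end{algorithm}

In each round a client solves one scalar convex problem in $\theta$ and sends $d+1$ numbers. The server solves a convex program that involves no raw data.

\section{Differential Privacy Guarantees}\label{sec:priv}

Changing one record moves the minimizing $\theta$, and this changes the contribution of every other record to $\nabla h_g$. However, the label-flip weights of the other records all move in the same direction, and the optimality condition for $\theta$ limits their total movement to one. This gives the following bound.

\begin{lemma}[Smoothness and sensitivity of the client gradient]\label{lem:sens}
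For every $A$, the function $h_g$ is convex and differentiable, and
\[
h_g(z')\le h_g(z)+\ip{\nabla h_g(z)}{z'-z}+\tfrac\beta2\|z'-z\|_2^2\qquad\text{for all }z,z'.
\]
Replacing one record of $D_g$ changes $\nabla h_g(z)$ by at most $16L/N_g$ in Euclidean norm.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sens}.\end{proof}

\begin{theorem}[Privacy of the transcript]\label{thm:priv}
Algorithm~\ref{alg} is $(\rho_g)_g$-zCDP. In particular, it is $(\rho_g+2\sqrt{\rho_g\ln(1/\delta)},\delta)$-DP for the records of client $g$, for every $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
The sketch is independent of the data. Given the earlier messages, only $Y_g^t$ depends on $D_g$ in round $t$. By Lemma~\ref{lem:sens}, it is a Gaussian mechanism with budget $(16L/N_g)^2/(2\sigma_g^2)=\rho_g/T$. Composition over the $T$ rounds gives the claim.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

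We first record the usual one-step inequality for accelerated methods. Let $\zeta^t=\sum_g\alpha_g\zeta_g^t$.

\begin{lemma}[Single-iteration bound]\label{lem:step}
For all $z\in\mathcal Z$ and $t\in[T]$,
\begin{multline*}
B_t\bigl(\Psi(\bar z^t)-\Psi(z)\bigr)-B_{t-1}\bigl(\Psi(\bar z^{t-1})-\Psi(z)\bigr)\\
\le\frac\gamma2\bigl(\|z-z^{t-1}\|_2^2-\|z-z^t\|_2^2\bigr)+t\ip{\zeta^t}{z-z^{t-1}}+\frac{t^2\|\zeta^t\|_2^2}{2\gamma_0}.
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

Summing this inequality and applying Proposition~\ref{prop:sketch} yields our upper bound.

\begin{theorem}[Convergence bound]\label{thm:upper}
Let $\mathcal R=\min\{\tau\sqrt{KP},\sqrt{\tau w}\}$, with $\tau$ and $w$ as in \eqref{eq:tauw}, and suppose $\mathcal R\le1$. For every dataset and every $T\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\E\,\mathcal E(\widehat M)\le Lc_M\Bigl(\frac{24\sqrt{\ln K}}{T}+62\,\mathcal R\Bigr).
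\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

If $\mathcal R>1$, the zero model satisfies the same bound by \eqref{eq:zero}.

To compare with Theorem~3 of \citet{hig} at equal privacy, note that \eqref{eq:theirrho} gives $\ln(1.25/\delta)/\epsilon_M^2\ge T/(4\rho)$. The right-hand side of their theorem is therefore at least
\[
Lc_M\Bigl(\frac1{\sqrt T}+\sqrt{KP}\sum_g\frac{\alpha_g}{N_g\sqrt\rho}\Bigr).
\]
The sum is at least $\tau$, and it equals $\sqrt G\,\tau$ for identical clients. In that case Theorem~\ref{thm:upper} reduces the privacy term by a factor of order
\[
\sqrt G\,\max\bigl\{1,\sqrt{\tau KP/w}\bigr\}.
\]
The factor $\sqrt G$ is the familiar gain from averaging independent noise. The other factor is the gain over the optimal rate for general Lipschitz losses. The optimization term also improves in order once $T\ge\ln K$, and $\lceil\sqrt{\ln K}/\mathcal R\rceil$ rounds suffice to reach the privacy term.

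\section{Matching Lower Bound}\label{sec:lower}

The width $w$ entered through a particular sketch, so it could be an artifact of the method. We show that both of its terms are necessary. In this section the transportation norm is Euclidean and the clients are identical: $N_g=N$, $\alpha_g=1/G$, $r_g=r$ and $\rho_g=\rho$. Thus $\tau=1/(N\sqrt{G\rho})$. Put
\[
w_2=\sqrt{\ln K}+(r/L)\sqrt P .
\]

The first lemma limits what a protocol learns about a record whose copies are spread over the clients. Let $X$ be a list of $n^+$ records. A client \emph{reads $b$ records from $X$} if it draws a uniformly random ordering of the list and takes the first $b$ entries, cycling through the ordering if $b>n^+$. Each entry is then read $\lfloor m\rfloor$ or $\lceil m\rceil$ times, and $m=b/n^+$ times on average.

\begin{lemma}[Information about a shared record]\label{lem:info}
Let $\rho\le1$. Suppose that each client reads $b$ records from $X$, that the law of its other records does not depend on $X$, and that the $G$ orderings and the $G$ groups of other records are mutually independent. Let $\mathsf Q_X$ be the resulting law of the transcript of a $\rho$-zCDP protocol. If $X$ and $X'$ differ in one entry, then $\KL(\mathsf Q_X\|\mathsf Q_{X'})\le52\,G\rho m^2$.
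\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

The proof splits the divergence over clients by means of \eqref{eq:product}, a standard device in distributed estimation \citep{braverman,dr}. The second lemma shows that a model with well-separated rows must produce widely spread scores on a random input. It is the source of the dependence on $K$.

\begin{lemma}[Separated rows spread the scores]\label{lem:geom}
Let $W_1,\dots,W_J\in\R^p$ with $J\ge2$, and put
\[
\delta_k=\min_{j\ne k}\|W_k-W_j\|_2,\qquad\bar\delta=\Bigl(\frac1J\sum_{k}\delta_k^4\Bigr)^{1/4},\qquad R(z)=\max_{j,k}\ip{W_j-W_k}{z}.
\]
There is a universal $c_1>0$ such that, for $z$ uniform on the unit sphere, $R(z)\ge c_1\bar\delta\sqrt{(\ln J)/p}$ with probability at least $1/11$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:geom}.\end{proof}

\begin{theorem}[Minimax rate]\label{thm:lower}
There is a universal $c_0>0$ with the following property. Suppose that
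\begin{gather*}
N\ge5,\qquad\rho\le1,\qquad4\le K\le c_0/\tau,\qquad\ln K\le c_0P,\\
r\le L/9,\qquad\kappa\ge2L,\qquad Lc_Mw_2\le\sqrt{KP}.
\end{gather*}
Then, with the infimum taken over all $\rho$-zCDP protocols,
\[
\inf\ \sup_D\ \E\,\mathcal E(\widehat M)\ \asymp\ \min\Bigl\{1,\ Lc_M,\ Lc_M\,\tau\sqrt{KP},\ Lc_M\sqrt{\tau w_2}\Bigr\},
\]
where $\asymp$ hides only universal constants.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The last hypothesis follows from the others whenever $Lc_M\le\sqrt K$. If $\kappa<2L$, one obtains a lower bound by applying the theorem with $\kappa/2$ in place of $L$. Where the last term attains the minimum, the radius affects the rate by only a constant factor if $r=O(L\sqrt{(\ln K)/P})$. Above this threshold the error grows as $\sqrt r\,P^{1/4}$.

The hard datasets contain random labeled points that a model of small norm can memorize. By Lemma~\ref{lem:info}, a private model correlates only weakly with these points, so its gain on them is a small multiple of the separation $\bar\delta$ of its rows. For that separation it pays $r\bar\delta$ through the Wasserstein term. By Lemma~\ref{lem:geom}, it also pays order $L\bar\delta\sqrt{(\ln K)/P}$ on uninformative records. With constant probability the payment exceeds the gain. All three quantities scale linearly with the model, so outputs of large norm do not help.

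\section{Conclusion}\label{sec:concl}

We gave a private federated algorithm for Wasserstein robust multiclass classification whose error bound improves on both the earlier ADMM bound and the optimal rate for general Lipschitz losses. Under the hypotheses of Theorem~\ref{thm:lower}, its dependence on the clients, records, budget, classes, features and radius is optimal up to a constant.

The lower bound is narrower than the upper bound. It is proved for the Euclidean cost and for zCDP, so it does not cover the $\ell_\infty$ cost or protocols that satisfy only $(\epsilon,\delta)$-DP. It compares with the best model in a ball, and the hard datasets need not have a global minimizer in that ball. We also do not claim that the number of rounds is optimal. These cases remain open.

\appendix
\section{Proofs}\label{app}

Call a random variable $\xi$ \emph{$v$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$. Let $\mathbf g$ denote a standard Gaussian vector. We use the following textbook facts; see \citet{blm}.
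\begin{itemize}
\item[(F1)] If $\xi_1,\dots,\xi_n$ are $v$-subgaussian, then $\E\max_i\xi_i\le\sqrt{2v\ln n}$ and $\E e^{\xi_i^2/(4v)}\le\sqrt2$.
\item[(F2)] If $f$ is $1$-Lipschitz, then $f(\mathbf g)-\E f(\mathbf g)$ is $1$-subgaussian and has variance at most $1$. If $x$ is uniform on $\{\pm p^{-1/2}\}^p$ or on the unit sphere of $\R^p$, then $\ip ux$ is $(\|u\|_2^2/p)$-subgaussian.
\item[(F3)] (Sudakov.) If $W_1,\dots,W_n$ have pairwise distances at least $\delta$, then $\E\max_j\ip{W_j}{\mathbf g}\ge c\,\delta\sqrt{\ln n}$ for a universal $c>0$.
\item[(F4)] (Donsker--Varadhan.) For $f\ge0$, $\E_{\mathsf P}f\le\KL(\mathsf P\|\mathsf Q)+\ln\E_{\mathsf Q}e^f$.
\end{itemize}
The letter $C$ denotes universal constants that may change from line to line.

\subsection{Proof of Proposition~\ref{prop:reform}}\label{app:reform}
\begin{proof}
The function $\psi_0$ is the maximum of the $K^2$ affine terms that appear in $\psi_\mu$. Hence $\psi_0\le\psi_\mu\le\psi_0+2\mu\ln K$. Also, $\psi_0$ is nonincreasing in $s$.

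Given $s$ and $\theta\ge0$, the value $\lambda_g=\max\{\phi(M),s/\kappa\}+\theta/\kappa$ is feasible in \eqref{eq:F} and satisfies $\kappa\lambda_g\ge s+\theta$. Substituting it and minimizing over $\theta$ for each client gives $F(M)\le\Phi(M,s)$.

For the second claim, let $\lambda_g$ attain the minimum in \eqref{eq:F} and put $\theta_g=\kappa(\lambda_g-\phi(M))\ge0$. We claim that
\[
\psi_0(M,s+\theta_g;x,y)=\psi_0(M,\kappa\lambda_g;x,y).
\]
If $s=\kappa\phi(M)$, the two arguments coincide. Otherwise both are at least $3Lc_M$. Since $|\ell(M;x,j)-1|\le\sqrt2Lc_M$ for every $j$, both sides then equal $\ell(M;x,y)$. Finally, $\max\{\phi(M),s/\kappa\}=\phi(M)$ and $r_g\phi(M)+r_g\theta_g/\kappa=r_g\lambda_g$. Using $\theta_g$ in $H_g$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sketch}}\label{app:sketch}
\begin{proof}
If every affine term in $\psi_\mu$ changes by at most $\eta$, then $\psi_\mu$ changes by at most $\eta$. We use this twice.

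First, $\Gamma$ is a seminorm, and $\Gamma(x-\bar x)=(\Gamma(x)-L)_+$. For $\|u\|_2\le c_M$ we have $|\ip{(Au)_k}{x-\bar x}|\le c_M\Gamma(x-\bar x)$. Therefore, on $\mathcal Z$,
\begin{equation}\label{eq:clip}
|\Psi(u,v)-\Phi(Au,3Lv)|\le\Delta_1:=2c_M\sum_g\frac{\alpha_g}{N_g}\sum_{(x,y)\in D_g}(\Gamma(x)-L)_+ .
\end{equation}
Second, $\Phi(M+E,s)\le\Phi(M,s)+\Upsilon(E)$ for the seminorm
\[
\Upsilon(E)=\bar r\phi(E)+\sum_g\frac{\alpha_g}{N_g}\sum_{(x,y)\in D_g}\max_{j,k}\ip{E_k-E_j}{x}.
\]

Let $M^\star$ minimize $F$ on the ball of radius $c_M$, and put $v^\circ=\min\{\kappa\phi(M^\star)/(3L),c_M\}$. For any $u^\circ$ with $\|u^\circ\|_2\le c_M$, these two bounds and Proposition~\ref{prop:reform} give
\[
F(Au)\le\Psi(z)+\Delta_1,\qquad
\min_{\mathcal Z}\Psi\le\Psi(u^\circ,v^\circ)\le F(M^\star)+2\mu\ln K+\Upsilon(Au^\circ-M^\star)+\Delta_1 .
\]
Thus the stated inequality holds for $F(Au)-F(M^\star)$, with $\Delta=2\Delta_1+\Upsilon(Au^\circ-M^\star)$. Its right-hand side is nonnegative, so it also holds for $\mathcal E(Au)$. For the identity sketch, $\Gamma(x)=\|x\|_2$ and we can take $Au^\circ=M^\star$, so $\Delta=0$.

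Now consider the Gaussian sketch. Each $\|A^*(e_kx^\top)\|_2$ has the law of $\|x\|_2\|\mathbf g\|_2/\sqrt d$ with $\mathbf g\in\R^d$, and so has mean at most $L$. Apply (F1) and (F2) to the $K$ centered variables together with the constant $0$. This gives
\[
\E(\Gamma(x)-L)_+\le L\sqrt{2\ln(K+1)/d}\le2L\sqrt{(\ln K)/d},
\]
and hence $2\E\Delta_1\le8Lc_Mw/\sqrt d$.

If $M^\star=0$, take $u^\circ=0$. Otherwise let $U=M^\star/\|M^\star\|_F$ and write $\sqrt d\,A_i=\mathbf g_iU+Z_i^\perp$. Here the $Z_i^\perp$ are standard Gaussian on the orthogonal complement of $U$ and independent of $\mathbf g$. Take $u^\circ=\|M^\star\|_F\,\mathbf g/\|\mathbf g\|_2$. Then
\[
Au^\circ-M^\star=\|M^\star\|_F\Bigl[\Bigl(\frac{\|\mathbf g\|_2}{\sqrt d}-1\Bigr)U+\frac{Z^\perp}{\sqrt d}\Bigr],
\]
where $Z^\perp$ has the law of $Z_1^\perp$. Since $Z$ has the law of $\mathbf g_1U+Z_1^\perp$, Jensen's inequality gives
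\[
\E\Upsilon(Z^\perp)\le\E\Upsilon(Z),\qquad\sqrt{2/\pi}\,\Upsilon(U)\le\E\Upsilon(Z).
\]
Moreover, $\E\bigl|\|\mathbf g\|_2/\sqrt d-1\bigr|\le\E\bigl|\|\mathbf g\|_2^2/d-1\bigr|\le\sqrt{2/d}$. By (F1), $\E\Upsilon(Z)\le\bar r\,\E\phi(Z)+2L\sqrt{2\ln K}\le2\sqrt2Lw$. Therefore
\[
\E\Upsilon(Au^\circ-M^\star)\le(\sqrt\pi+1)\,2\sqrt2\,Lc_Mw/\sqrt d\le8Lc_Mw/\sqrt d.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
\begin{proof}
Write $h_g(z)=\min_{\theta\ge0}f(z,\theta)$, where
\[
f(z,\theta)=\frac{r_g\theta}\kappa+\frac1{N_g}\sum_{n=1}^{N_g}\psi_\mu(Au,3Lv+\theta;\bar x_n,y_n).
\]
The function $f$ is jointly convex, so $h_g$ is convex. As a function of $z$, the affine term $(j,k)$ of record $n$ has gradient
\[
\bigl(A^*((e_k-e_j)\bar x_n^\top),\ -3L\ind{j\ne y_n}\bigr),
\]
whose norm is at most $\sqrt{4L^2+9L^2}\le4L$. The Hessian of a log-sum-exp is $1/\mu$ times the covariance of these gradients under the softmax weights. Hence $\nabla_z^2f\preceq\beta I$.

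Fix $z$, and let $q_n(\theta)\in(0,1)$ be the total softmax weight of the terms with $j\ne y_n$. It decreases strictly to $0$ as $\theta\to\infty$, and $\partial_\theta f=r_g/\kappa-N_g^{-1}\sum_nq_n(\theta)$. So the minimizer $\theta$ exists, is unique, and satisfies
\begin{equation}\label{eq:kkt}
\sum_nq_n(\theta)\le N_gr_g/\kappa,\qquad\text{with equality if }\theta>0.
\end{equation}
At this $\theta$,
\[
h_g(z')\le f(z',\theta)\le h_g(z)+\ip{\nabla_zf(z,\theta)}{z'-z}+\tfrac\beta2\|z'-z\|_2^2 .
\]
A convex function with such an upper bound is differentiable at $z$, with $\nabla h_g(z)=\nabla_zf(z,\theta)$. This proves the first claim.

Changing $\theta$ multiplies the weights of all terms with $j\ne y_n$ by a common factor, and likewise for the terms with $j=y_n$. Hence
\[
\nabla h_g(z)=\frac1{N_g}\sum_n\bigl[(1-q_n(\theta))a_n+q_n(\theta)b_n\bigr],
\]
where $a_n$ and $b_n$ have norm at most $4L$ and depend only on $A$, $z$ and record $n$.

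Replace record $1$, and mark the new quantities with primes. By symmetry we may assume $\theta\le\theta'$. If $\theta<\theta'$, then $\theta'>0$, and \eqref{eq:kkt} gives $\sum_nq_n(\theta)\le q_1'(\theta')+\sum_{n\ge2}q_n(\theta')$. By monotonicity,
\[
\sum_{n\ge2}|q_n(\theta)-q_n(\theta')|=\sum_{n\ge2}\bigl(q_n(\theta)-q_n(\theta')\bigr)\le q_1'(\theta')-q_1(\theta)\le1 .
\]
If $\theta=\theta'$, this sum is zero. The unchanged records therefore move the gradient by at most $8L/N_g$ in total. Record $1$ moves it by at most $8L/N_g$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
The argument is standard, and we include it to fix the constants. Let $h=\sum_g\alpha_gh_g$. We have $\bar z^t-\tilde z^t=t(z^t-z^{t-1})/B_t$ and $t^2/B_t\le2$. By Lemma~\ref{lem:sens} and then by convexity,
\begin{align*}
B_th(\bar z^t)&\le B_{t-1}\bigl[h(\tilde z^t)+\ip{\nabla h(\tilde z^t)}{\bar z^{t-1}-\tilde z^t}\bigr]+t\bigl[h(\tilde z^t)+\ip{\nabla h(\tilde z^t)}{z^t-\tilde z^t}\bigr]+\beta\|z^t-z^{t-1}\|_2^2\\
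&\le B_{t-1}h(\bar z^{t-1})+th(z)+t\ip{\nabla h(\tilde z^t)}{z^t-z}+\beta\|z^t-z^{t-1}\|_2^2 .
\end{align*}
Convexity also gives $B_t\Omega(\bar z^t)\le B_{t-1}\Omega(\bar z^{t-1})+t\Omega(z^t)$. The objective that defines $z^t$ is $\gamma$-strongly convex, so
\[
t\ip{\nabla h(\tilde z^t)+\zeta^t}{z^t-z}+t\Omega(z^t)-t\Omega(z)\le\frac\gamma2\bigl(\|z-z^{t-1}\|_2^2-\|z-z^t\|_2^2-\|z^t-z^{t-1}\|_2^2\bigr).
\]
Add the three inequalities and use $\gamma/2-\beta=\gamma_0/2$. The lemma then follows from
\[
t\ip{\zeta^t}{z^{t-1}-z^t}\le\frac{t^2\|\zeta^t\|_2^2}{2\gamma_0}+\frac{\gamma_0}2\|z^t-z^{t-1}\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Condition on $A$, and let $z$ minimize $\Psi$ on $\mathcal Z$. Then $\|z\|_2^2\le2c_M^2$. The noise $\zeta^t$ is centered and independent of $z^{t-1}$, and
\[
\E\|\zeta^t\|_2^2=128(d+1)TL^2\tau^2\le256\,dTL^2\tau^2 .
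\]
Sum Lemma~\ref{lem:step} over $t$, and use $\sum_tt^2\le TB_T$ and $B_T\ge T^2/2$. With the parameters \eqref{eq:params},
\[
\E\Psi(\bar z^T)-\min_{\mathcal Z}\Psi\le\frac{2\gamma c_M^2}{T^2}+\frac{128\,dT^2L^2\tau^2}{\gamma_0}=\frac{16Lc_M\sqrt{\ln K}}{T}+32Lc_M\tau\sqrt d .
\]
Since $2\mu\ln K=8Lc_M\sqrt{\ln K}/T$, Proposition~\ref{prop:sketch} gives
\[
\E\,\mathcal E(\widehat M)\le\frac{24Lc_M\sqrt{\ln K}}T+32Lc_M\tau\sqrt d+\E\Delta .
\]
If $KP\le w/\tau$, then $\tau\sqrt d=\mathcal R$ and $\Delta=0$. Otherwise $\mathcal R=\sqrt{\tau w}\le1$, so $w/\tau\ge w^2\ge\ln2>1/2$ and $w/\tau\le d\le2w/\tau$. The last two terms then sum to at most $(32\sqrt2+16)Lc_M\mathcal R\le62Lc_M\mathcal R$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}\label{app:info}
\begin{proof}
We identify laws with their densities. The clients' datasets are independent for a fixed list, so \eqref{eq:product} gives $\mathsf Q_X=f_0\prod_g\bar f_{g,X}$, where $\bar f_{g,X}(\pi)=\E f_g(\pi;D_g)$. Let $\mathsf Q^{(g)}$ be the law of the transcript when client $g$ reads from $X'$ and all others read from $X$. Then $\mathsf Q_X/\mathsf Q^{(g)}=\bar f_{g,X}/\bar f_{g,X'}$ almost surely under $\mathsf Q_X$. Taking logarithms and expectations,
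\[
\KL(\mathsf Q_X\|\mathsf Q_{X'})=\sum_g\KL(\mathsf Q_X\|\mathsf Q^{(g)}).
\]
We bound each term by $52\rho m^2$. Let $i$ be the index at which the lists differ.

Suppose $m\ge1/2$. Couple the two experiments by using the same orderings and the same other records. The datasets then differ in at most $\lceil m\rceil\le2m$ records of client $g$. Group privacy and joint convexity of $\KL$ give the bound $4\rho m^2$.

Suppose $m<1/2$. Client $g$ then reads an ordered sample without replacement, which contains index $i$ with probability $m$. Conditioning on this event,
\[
\mathsf Q_X=(1-m)\mathsf P_0+m\mathsf P_1,\qquad\mathsf Q^{(g)}=(1-m)\mathsf P_0+m\mathsf P_1'.
\]
Take a sample conditioned to contain $i$, and replace $i$ by a uniformly random unread index. By symmetry, the result is a uniform ordered sample that avoids $i$. This couples the data behind $\mathsf P_1$ and $\mathsf P_0$ so that they differ in at most one record. Privacy at order $2$ and joint convexity give $\chi^2(\mathsf P_1\|\mathsf P_0)\le e^{2\rho}-1$, and the same holds for $\mathsf P_1'$. Hence, as $\rho\le1$,
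\[
\KL(\mathsf Q_X\|\mathsf Q^{(g)})\le\chi^2(\mathsf Q_X\|\mathsf Q^{(g)})\le\frac{m^2}{1-m}\int\frac{(\mathsf P_1-\mathsf P_1')^2}{\mathsf P_0}\le8m^2(e^{2\rho}-1)\le52\rho m^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
\begin{proof}
We may assume $\bar\delta>0$ and $\delta_1\ge\dots\ge\delta_J$. Let $S=\E R(\mathbf g)$. For $k\ge2$, the points $W_1,\dots,W_k$ have pairwise distances at least $\delta_k$. Also, $W_1$ and its nearest neighbor are at distance $\delta_1$. By (F3), $\delta_k\le CS/\sqrt{\ln\max\{k,2\}}$ for all $k$. Splitting the sum at $k=\sqrt J$,
\[
\bar\delta^4\le CS^4\Bigl(\frac1{\sqrt J\,\ln^22}+\frac4{\ln^2J}\Bigr)\le\frac{CS^4}{\ln^2J}.
\]

Let $\Lambda=\max_{j,k}\|W_j-W_k\|_2$. The function $R$ is $\Lambda$-Lipschitz, and $S\ge\sqrt{2/\pi}\,\Lambda$. By (F2), $\E R(\mathbf g)^2\le(1+\pi/2)S^2$. Write $\mathbf g=\|\mathbf g\|_2z$, where the two factors are independent. Then $\E R(z)\ge S/\sqrt p$ and $\E R(z)^2=\E R(\mathbf g)^2/p$. The Paley--Zygmund inequality gives
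\[
\Pr\Bigl[R(z)\ge\frac{S}{2\sqrt p}\Bigr]\ge\frac{(\E R(z))^2}{4\,\E R(z)^2}\ge\frac1{4+2\pi}\ge\frac1{11}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Since $r\le L/9$, we have $w\le2w_2$. The upper bound follows from \eqref{eq:zero} and from Theorem~\ref{thm:upper} with $T=\lceil\sqrt{\ln K}/\mathcal R\rceil$.

For the lower bound, replace $(x,M,r,\kappa,c_M)$ by $(x/L,LM,r/L,\kappa/L,Lc_M)$. This preserves $F$, so we may assume $L=1$. Every label $j$ satisfies $|\ell(M;x,j)-1|\le\phi(M)$. Since $\kappa\ge2$, the maximum defining $\psi_0$ in \eqref{eq:F} is attained at $j=y$, and
\begin{equation}\label{eq:Fsimple}
F(M)=r\phi(M)+\frac1{GN}\sum_{(x,y)\in D}\ell(M;x,y).
\end{equation}
Fix a protocol. We construct a random dataset and bound the average of $\mathcal E(\widehat M)$ from below. Let $\varepsilon\in(0,1/4)$ be a small universal constant, to be fixed in Step~4, and put $c_0=\varepsilon^2$. The other constants in Steps~1--4 do not depend on $\varepsilon$.

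\medskip\noindent\emph{Step 1: Parameters.} Define
\begin{gather*}
V=\varepsilon\min\{w_2,\ \tau KP,\ 1/\tau\},\qquad\nu=\max\{V,\sqrt{\ln K}\},\qquad n_*=\frac{V}{\tau\nu^2},\\
J=\min\{K-2,\lfloor n_*\rfloor\},\qquad h=\lfloor n_*/J\rfloor,\qquad n=Jh,\qquad n^+=\lceil1/(\tau\nu)\rceil .
\end{gather*}
Note that $\nu\ge1$. Also $\tau\nu\le1$, because $\tau V\le\varepsilon$ and $\tau K\le c_0$. We claim that
\begin{equation}\label{eq:par1}
n_*\ge1/\varepsilon,\qquad\sqrt{\ln J}+r\sqrt P\ge w_2/2,\qquad h\nu^2\le2\varepsilon P .
\end{equation}
If $V\ge\sqrt{\ln K}$, then $n_*=1/(\tau V)\ge1/\varepsilon$. In this case $\sqrt{\ln K}\le\varepsilon w_2$, so $r\sqrt P\ge w_2/2$. If $V<\sqrt{\ln K}$, then, since both $w_2$ and $1/\tau$ are at least $\sqrt{\ln K}$,
\[
n_*=\frac V{\tau\ln K}\ge\varepsilon\min\Bigl\{\frac1{\tau\sqrt{\ln K}},\frac{KP}{\ln K}\Bigr\}\ge\frac{\sqrt K}\varepsilon .
\]
In this case $J\ge\sqrt K$, so $\ln J\ge\frac12\ln K$. This proves the first two claims.

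For the third, suppose first that $J=K-2$. Then $h\nu^2\le2V/(\tau K)\le2\varepsilon P$. Otherwise $J=\lfloor n_*\rfloor$ and $h=1$. Since $w_2\le\sqrt P$ and $\ln K\le\varepsilon^2P$, we then have $h\nu^2\le\varepsilon^2P$.

It follows that $J\ge2$ and $n_*/2\le n\le n_*\le n^+\le2/(\tau\nu)$. Put
\[
b=\lfloor N/5\rfloor\in[N/9,N/5],\qquad m=b/n^+,\qquad Q=nm/N .
\]
Then $N\tau\nu/18\le m\le N\tau\nu/5$. Using $N\tau=1/\sqrt{G\rho}$ and $n_*\tau\nu=V/\nu$, we obtain
\begin{equation}\label{eq:par2}
G\rho m^2\le\frac{\nu^2}{25},\qquad Gm\ge\frac1{18},\qquad\frac V{36\nu}\le Q\le\frac V{5\nu}.
\end{equation}

\medskip\noindent\emph{Step 2: The random dataset.} Let $p=P-1$, regard $\R^p$ as a subspace of $\R^P$, and let $x_0$ be a unit vector orthogonal to it. Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. Give them fixed labels $y_i\in[J]$, each label being used $h$ times. The list $X$ consists of these $n$ \emph{signal records} and $n^+-n$ copies of the null record $(0,1)$. The null record has loss $1$ under every model.

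Let $\vartheta=C_*V/w_2$, where the universal constant $C_*$ is chosen in Step~3. We will take $\varepsilon\le1/C_*$, so that $\vartheta\le1$. Put $r'=(1-\vartheta)rN/b\le9r\le1$. Given $X$, each client independently receives the following records.
\begin{itemize}
\item It reads $b$ records from $X$.
\item It has $b$ \emph{probe pairs} $(\vartheta z,K),(-\vartheta z,K)$, each with a fresh $z$ uniform on the unit sphere of $\R^p$.
\item It has $b$ \emph{anchor pairs} $(r'x_0,K-1),(-r'x_0,K)$. These reduce the effective radius from $r$ to $\vartheta r$.
\item Its remaining $N-5b$ records are null.
\end{itemize}

Let $GNq_i$ be the total number of times that signal record $i$ is read, and let $\widehat Q=\sum_{i\le n}q_i$. These counts are independent of the $x_i$ and the probes, and $\E\widehat Q=Q$. The count $GNq_i$ is a sum of independent Bernoulli variables, some of them constant, with total mean $\lambda=Gm\ge1/18$. Its fourth moment is at most $\lambda^4+6\lambda^3+7\lambda^2+\lambda\le C\lambda^4$. The number of signal records at one client is a nonnegative constant plus a hypergeometric variable, so its variance is at most its mean $nm$. Since $Gnm\ge1/(36\varepsilon)$, Chebyshev's inequality applies, and we have
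\begin{equation}\label{eq:counts}
(\E q_i^4)^{1/4}\le CQ/n,\qquad\Pr[\widehat Q<Q/2]\le\frac4{Gnm}\le144\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: The protocol often fails to beat the zero model.} For $k\in[J]$, let $W_k$ be the projection of $\widehat M_k$ onto $\R^p$. Define $\delta_k$, $\bar\delta$ and $R$ as in Lemma~\ref{lem:geom}, and note that $\bar\delta\le\phi(\widehat M)$. Let $j(k)\ne k$ be the smallest index of a nearest neighbor of $W_k$. Write $W_k-W_{j(k)}=\delta_ku_k$ with $\|u_k\|_2\le1$, taking $u_k=0$ if $\delta_k=0$. Put $\xi_i=\sqrt p\,\ip{u_{y_i}}{x_i}$.

For every $k\ne y$ we have $\ell(\widehat M;x,y)\ge1+\ip{\widehat M_k-\widehat M_y}{x}$. Taking $k=j(y_i)$ shows that signal record $i$ has loss at least $1-\delta_{y_i}|\xi_i|/\sqrt p$. Maximizing over $k\in[J]$ shows that a probe pair has total loss at least $2+\vartheta R(z)$. Taking $k=1$ shows that an anchor pair has total loss at least $2-r'\phi(\widehat M)$. By \eqref{eq:Fsimple},
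\begin{equation}\label{eq:alglower}
F(\widehat M)-1\ge\vartheta r\bar\delta+\frac\vartheta{GN}\sum_{\text{probe pairs}}R(z)-\frac1{\sqrt p}\sum_{i=1}^nq_i\delta_{y_i}|\xi_i| .
\end{equation}

Call a probe pair \emph{good} if $R(z)\ge c_1\bar\delta\sqrt{(\ln J)/p}$. Fix one pair, and let $\mathcal G_z$ be the set of transcripts that make it good. Let $D'$ be the dataset in which this pair is rebuilt from an independent copy of $z$. Then $D'$ is independent of $z$, so $\E\,\mathsf P_{D'}(\mathcal G_z)\ge1/11$ by Lemma~\ref{lem:geom}. The two datasets differ in two records of one client, so $\mathrm D_2(\mathsf P_{D'}\|\mathsf P_D)\le8\rho\le8$. The Cauchy--Schwarz inequality gives $\mathsf P_{D'}(\mathcal G_z)^2\le e^8\,\mathsf P_D(\mathcal G_z)$. By Jensen's inequality, the pair is good with probability at least
\[
2\eta:=e^{-8}/121 .
\]
Hence, with probability at least $\eta$, at least an $\eta$ fraction of the $Gb$ pairs are good. On this event, \eqref{eq:par1} shows that the first two terms in \eqref{eq:alglower} sum to at least
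\begin{equation}\label{eq:pay}
\vartheta\bar\delta\Bigl(r+\frac{\eta c_1}9\sqrt{\frac{\ln J}p}\Bigr)\ge\frac{c_2\vartheta w_2\bar\delta}{\sqrt P}=\frac{c_2C_*V\bar\delta}{\sqrt P},
\end{equation}
where $c_2>0$ is universal.

We turn to the last term. By independence of the $x_j$, convexity of $\KL$, Lemma~\ref{lem:info} and \eqref{eq:par2}, the mutual information satisfies
\[
I(x_i;\Pi)\le I\bigl(x_i;\Pi\mid(x_j)_{j\ne i}\bigr)\le52G\rho m^2\le2.1\,\nu^2 .
\]
Under the product of the marginals of $x_i$ and $\Pi$, the variable $\xi_i$ is $1$-subgaussian by (F2). Facts (F1) and (F4), with $f=\xi_i^2/4$, give $\E\xi_i^2\le4(2.1\nu^2+\ln\sqrt2)\le10\nu^2$ under the true law. The labels are balanced, so H\"older's inequality gives
\[
\sum_iq_i\delta_{y_i}|\xi_i|\le\bar\delta\,Y,\qquad Y:=n\Bigl(\frac1n\sum_iq_i^4\Bigr)^{1/4}\Bigl(\frac1n\sum_i\xi_i^2\Bigr)^{1/2}.
\]
A second application of H\"older's inequality, with \eqref{eq:counts} and \eqref{eq:par2}, gives $\E Y\le CQ\nu\le CV$. By Markov's inequality, outside an event of probability $\eta/8$, the subtracted term in \eqref{eq:alglower} is at most $C_2V\bar\delta/\sqrt P$ for a universal $C_2$. Neither $c_2$ nor $C_2$ depends on $\vartheta$, so we may set $C_*=C_2/c_2$. Comparing with \eqref{eq:pay},
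\begin{equation}\label{eq:fail}
\Pr[F(\widehat M)\ge1]\ge7\eta/8 .
\end{equation}

\medskip\noindent\emph{Step 4: A model in the ball beats the zero model.} Let $C_3=\sqrt{48/\eta}$ and
\[
a=\frac{\min\{1,c_M/\sqrt n\}}{13C_3}.
\]
Define $M^\circ$ by
\[
M_k^\circ=a\sum_{i:y_i=k}x_i\quad(k\in[J]),\qquad t=\max_{k\in[J]}\|M_k^\circ\|_2,\qquad M_{K-1}^\circ=tx_0,\qquad M_K^\circ=-tx_0,
\]
and let all other rows be zero. Then $\phi(M^\circ)=2t$.

For $k\in[J]$, the coordinates of $\sqrt{p/h}\,M_k^\circ/a$ are independent and $1$-subgaussian. By (F1), $\E\exp(pt^2/(4a^2h))\le J2^{p/2}$. Since $\ln J\le p$, Jensen's inequality gives $\E t^2\le6a^2h$. Thus $t\le C_3a\sqrt h$ outside an event of probability $\eta/8$.

Suppose that $t\le C_3a\sqrt h$. Then $\|M^\circ\|_F\le\sqrt{2J}\,t\le c_M$. We also have $r't\le1$. Indeed, if $h=1$, then $t\le1$. Otherwise $J=K-2\ge K/2$, so $r't\le9\sqrt2\,rc_M/(13\sqrt K)$, and the hypothesis $c_Mw_2\le\sqrt{KP}$ gives $rc_M\le\sqrt K$.

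Each anchor record therefore has loss exactly $1-r't$. Each probe record has loss at most $1+\vartheta\max_{k\in[J]}|\ip{M_k^\circ}z|$. Since $a\le1$, signal record $i$ has loss at most $1-a+2a\chi_i$, where
\[
\chi_i=\max_{k\in[J]}\Bigl|\sum_{j\ne i:\,y_j=k}\ip{x_j}{x_i}\Bigr| .
\]
By \eqref{eq:Fsimple}, $F(M^\circ)\le1-a\widehat Q+U$, where
\[
U=2\vartheta rt+\frac{2\vartheta}{GN}\sum_{\text{probe pairs}}\max_{k\in[J]}|\ip{M_k^\circ}z|+2a\sum_iq_i\chi_i\ \ge0 .
\]

We bound the unconditional mean of $U$. By (F1) and (F2), $\E\chi_i\le\sqrt{2h\ln(2J)/p}$. Given $X$, each probe maximum has mean at most $t\sqrt{2\ln(2J)/p}$. By \eqref{eq:par2}, $\vartheta w_2=C_*V\le36C_*Q\nu$. Together with \eqref{eq:par1}, these bounds give
\[
\E U\le Ca\sqrt{\frac hP}\bigl(\vartheta w_2+Q\sqrt{\ln K}\bigr)\le CaQ\sqrt{\frac{h\nu^2}P}\le CaQ\sqrt\varepsilon .
\]
Now fix $\varepsilon\le1/C_*$ so small that $\Pr[U>aQ/4]\le\eta/8$ and $144\varepsilon\le\eta/8$. By \eqref{eq:counts}, outside an event of probability $3\eta/8$, the model $M^\circ$ lies in the ball and $F(M^\circ)\le1-aQ/4$. Combining this with \eqref{eq:fail}, we get $\mathcal E(\widehat M)\ge aQ/4$ with probability at least $\eta/2$. Since $\mathcal E\ge0$,
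\[
\sup_D\E\,\mathcal E(\widehat M)\ge\frac{\eta aQ}8=\frac\eta{104\,C_3}\min\Bigl\{Q,\frac{c_MQ}{\sqrt n}\Bigr\}.
\]

\medskip\noindent\emph{Step 5: Evaluating the bound.} By \eqref{eq:par2} and $n\le n_*$, we have $Q/\sqrt n\ge\sqrt{\tau V}/36$. Next, using $c_Mw_2\le\sqrt{KP}$ and $\tau V\le\tau^2KP$,
\[
36Q\ge\min\Bigl\{1,\frac V{\sqrt{\ln K}}\Bigr\}\ge\varepsilon\min\Bigl\{1,\frac{\tau KP}{w_2}\Bigr\}\ge\varepsilon\min\bigl\{1,c_M\tau\sqrt{KP}\bigr\}\ge\varepsilon\min\bigl\{1,c_M\sqrt{\tau V}\bigr\}.
\]
The minimax excess risk is therefore at least a universal constant times $\min\{1,c_M\sqrt{\tau V}\}$. Since
\[
\sqrt{\tau V}=\sqrt\varepsilon\,\min\bigl\{\sqrt{\tau w_2},\ \tau\sqrt{KP},\ 1\bigr\},
\]
this is the claimed lower bound.
\end{proof}

\end{document}
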